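# On the Critical Penalty of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep networks of quadratic neurons are prone to magnitude explosion. The ReLinear strategy of Fan *et al.* counters this by starting from a conventional network and penalizing the quadratic terms. We ask which functions this penalty excludes when depth and width are unrestricted. With the linear part of each neuron normalized, the $l_1$ penalty has a critical value of exactly $1$. Above it, nothing is excluded: every quadratic network can be rewritten, without error, with a penalty arbitrarily close to $1$. The functions that ReLU networks reach below it are exactly the multiples of those reached with no quadratic terms. For linear activation and a layerwise form of the penalty, they are exactly the functions analytic beyond the closed unit polydisc. At depth $L$, the transition occurs at $1+4/L$, where the largest output changes from linear to doubly exponential in $L$. Finally, penalized least squares fits pure noise whenever the penalty weight is below a positive constant that does not depend on the sample size.

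## I. INTRODUCTION

Multiplication has become a common ingredient of deep networks. A simple way to include it is the quadratic neuron, which multiplies two affine functions of its input and adds a weighted sum of squares. With $L$ layers, such neurons generate polynomials of degree $2^L$. This makes them expressive, but also liable to explode during training.

Fan, Li, Wang, Lai, and Wang [1] proposed ReLinear to manage this conflict. Each neuron is initialized as a conventional one, and its quadratic terms are then restrained by a small learning rate or by an $l_1$ or $l_2$ penalty. Their experiments show suppressed high-order coefficients, and they describe a gradual passage from the conventional model to the quadratic one as the restraint is relaxed.

However, a penalty on parameters need not be a penalty on functions. This raises a basic question: *what is the smallest ReLinear penalty with which a given function can be computed?* One would expect the answer to grow without bound as the function becomes larger or rougher. We show that it never exceeds $1$. A chain of single quadratic neurons imitates the equation $s'=s^2$, which travels from $1$ to infinity in unit time. Once a large constant is available, all other quadratic terms can be made as small as desired.

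**Main Contributions.** We prove that the penalty saturates at $1$ (Proposition 1) and characterize the functions that cost less (Propositions 2 and 3). We then locate the transition at finite depth, with sharp rates for magnitude and accuracy on both sides (Proposition 4). Finally, we derive a phase transition for penalized training and a size-independent complexity bound below the critical value (Propositions 5 and 6).

## II. RELATED WORK

**Quadratic and polynomial networks.** Their approximation power was studied in [1], [2], and that of quadratic neural ODEs in [3]. Zhu *et al.* [4] bounded the Rademacher complexity of polynomial networks of a given degree by weight norms. Hanson and Raginsky [5] bounded that of neural ODEs when the associated Chen–Fliess series converges, which is the closest precedent for Proposition 6. These bounds give sufficient conditions for small capacity. To our knowledge, the point at which control is actually lost has not been identified.

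**Norms and representation costs.** Conventional networks are controlled by their weight norms at every finite value of those norms [6], [7]. The least norm needed to represent a function is known for shallow ReLU networks [8], [9], and deep path-norm spaces were developed in [10]. Closest in spirit is the result of Jacot [11] that the weight decay cost of a ReLU network, divided by its depth, tends to a notion of rank. In our setting, the total cost is bounded by one constant for all functions and all input dimensions.

**Borrowed tools.** We use Cauchy's method of majorants, the expression of products through ReLUs by polarization (see [10]), and a variation estimate of Huster *et al.* [12]. Doubly exponential growth of Euler schemes is familiar from numerical analysis [13].

## III. EXPRESSIVITY UNDER THE RELINEAR PENALTY

The quadratic neuron of [1] has the pre-activation
$$q(z)=(w^r\cdot z+b^r)(w^g\cdot z+b^g)+w^b\cdot(z\odot z)+c.$$
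A network of depth $L$ is a scalar function $q_L\circ\sigma\circ\cdots\circ\sigma\circ q_1$ on $K=[0,1]^n$, where each $q_h$ is a layer of such neurons. As in [1], $\sigma$ is either ReLU or the identity.

We call the first factor the *reference* of the neuron and normalize it by
$$\|w^r\|_1+|b^r|\le1. \tag{1}$$
This normalization is not made in [1]. It excludes no function, since a scalar can be moved from the first factor to the second. Remark 1 explains why it is needed.

ReLinear starts from $w^g=w^b=0$, $b^g=1$, $c=0$. The *deviation* of a neuron from this start is
$$\delta(q)=\|w^g\|_1+|b^g-1|+\|w^b\|_1+|c|.$$
Let $\delta_h$ be the largest deviation in layer $h$. We consider the entrywise and layerwise $l_1$ penalties
$$\Omega_{\rm sum}=\sum_q\delta(q),\qquad \Omega_{\max}=\sum_h\delta_h\le\Omega_{\rm sum}.$$
For either penalty $\Omega$, let $\mathcal F_B$ be the closure in $C(K)$ of the networks of any size with $\Omega\le B$. The *cost* of $f\in C(K)$ is
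$$R(f)=\inf\{B\ge0: f\in\mathcal F_B\}.$$
Statements hold for both penalties and both activations unless one is specified. Note that an input or a hidden neuron can be copied to the next layer with zero deviation.

### A. Saturation of the Penalty

**Lemma 1.** *Set $M_0=1$ and $M_h=M_{h-1}+\delta_hM_{h-1}^2$. Every neuron of layer $h$ is bounded on $K$ by $M_h$, and for $k\ge1$,*
$$\sum_{h\le k}\delta_h\ \ge\ 1-\frac1{M_k}+\frac4k\big(1-M_k^{-1/2}\big)^2. \tag{2}$$
*In particular, $M_L\le1/(1-B)$ if $\Omega\le B<1$.*

*Proof.* With the convention $z_0=1$, Eq. (1) gives
$$q(z)=(w^r\cdot z+b^r)+\sum_{i,j\ge0}\gamma_{ij}z_iz_j,\qquad\sum_{i,j}|\gamma_{ij}|\le\delta(q). \tag{3}$$
The bound by $M_h$ follows by induction. In terms of $r_h=M_h^{-1/2}$, the recursion reads
$$\delta_h=r_{h-1}^2-r_h^2+(r_{h-1}-r_h)^2\Big(1+\frac{r_{h-1}}{r_h}\Big)^2. \tag{4}$$
The last factor is at least $4$. Summation and the Cauchy–Schwarz inequality give Eq. (2). ∎

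The bound $M_h$ is attained by the chain of single neurons $s\mapsto s+\delta_hs^2$ started at $s=1$, which we call an *amplifier*. In its first layer, the constant $1$ is supplied by the biases. A parallel chain $z\mapsto z(1+\delta_hs)$, called a *follower*, multiplies any signal by $M_h$. Followers do not increase $\Omega_{\max}$. Define
$$\beta_k=1+\frac{(2+k^{-1/4})^2}{k}+\frac{10}{k^{3/2}}=1+\frac{4+o(1)}k.$$

**Lemma 2.** *(a) For $M>1$, an amplifier of $k$ layers reaches $M$ with penalty at most*
$$1-\frac1M+\frac1k\Big(2+\frac{\sqrt M}k\Big)^2,$$
*and with $\max_h\delta_h\to0$ as $k\to\infty$ for fixed $M$.*

*(b) For $k\ge2$ and $j\ge0$, a chain of $k+j$ single neurons reaches a constant $S_j\ge2^{2^j}$ with penalty at most $\beta_k-k^{-3/2}$. With more neurons and the same bound on $\Omega_{\max}$, the last layer can hold $S_jx^\nu$ for all monomials of degree $|\nu|\le2^j$.*

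*Proof.* For (a), let $r_h$ decrease from $1$ to $M^{-1/2}$ in $k$ equal steps and use Eq. (4).

For (b), first reach $S_0=k^{3/2}$ by (a), with followers for the inputs if monomials are wanted. Put $S_j=S_02^{j-1+2^j}$. If a layer holds $s=S_{j-1}$, $z=S_{j-1}x^\nu$, and $z'=S_{j-1}x^{\nu'}$, then
$$z\Big(1-\frac{s}{S_{j-1}}+\frac{S_j}{S_{j-1}^2}z'\Big)=S_jx^{\nu+\nu'}.$$
This neuron has deviation at most $1/S_{j-1}+S_j/S_{j-1}^2\le10\cdot2^{-j}/S_0$, and these bounds sum to at most $10/S_0$. The single chain is the case $z=z'=s$. ∎

**Lemma 3.** *Suppose that a layer holds a vector $\mu y$ and the constant $s=\mu\ge1$. Given a network $g$, we can continue from this layer and output either $\mu g(y)$ or $g(y)$. The continuation has the depth of $g$, one more neuron per layer, and penalty at most $\Omega(g)/\mu$.*

*Proof.* Copy $s$ through all layers and replace each neuron of $g$ by
$$(w^r\cdot Z+b^rs)\Big(1+\frac{w^g\cdot Z+(b^g-1)s}{\mu}\Big)+\frac{w^b\cdot(Z\odot Z)+cs^2}{\mu}.$$
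This neuron satisfies Eq. (1), has deviation $\delta(q)/\mu$, and equals $\mu q(z)$ at $Z=\mu z$. Both activations commute with multiplication by $\mu$. To output $g(y)$, divide the reference and the power term of the last neuron by $\mu$. ∎

**Proposition 1 (Saturation).** *Let a network have depth $L$, width $w$, and $\Omega_{\rm sum}=P$. For every $k\ge2$, the same function is computed by a network with $\Omega_{\rm sum}\le\beta_k$, width at most $\max(w,n)+1$, and depth $L+k+j+1$, where*
$$j=\big\lceil\log_2\log_2\big(k^3(n+P)^2\big)\big\rceil.$$
*Consequently, $R(f)\le1$ for every $f\in C(K)$.*

*Proof.* Run the chain of Lemma 2(b) while copying the inputs. It ends at $s=\mu^2$ with $\mu\ge k^{3/2}(n+P)$. The next layer computes
$$x_i\Big(1+\frac{\mu-1}{\mu^2}s\Big)=\mu x_i,\qquad \frac s\mu=\mu,$$
with total deviation at most $n/\mu$. Lemma 3 reproduces the given network for a further $P/\mu$. These two charges sum to at most $k^{-3/2}$.

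Monomials are nonnegative on $K$, so networks with either activation compute all polynomials. The last claim follows from the Weierstrass theorem and $\beta_k\to1$. ∎

**Remark 1.** If Eq. (1) were relaxed to any bound larger than $1$, the references could produce $\mu^2$ for free, and every function would have cost zero. The cost is also zero for the squared $l_2$ penalty, even under Eq. (1). Indeed, take $M$ large in Lemma 2(a) and let $k\to\infty$, so that $\sum\delta_h^2\le(\max\delta_h)\sum\delta_h\to0$.

### B. Linear Activation

For $f=\sum_\nu f_\nu x^\nu$ and $\rho\ge1$, write $\|f\|_\rho=\sum_\nu|f_\nu|\rho^{|\nu|}$. If $f$ has no absolutely convergent expansion of this form on $K$, set $\|f\|_\rho=\infty$.

**Lemma 4.** *Let $\sigma$ be the identity and $0<B\le1$. Every polynomial $p$ of degree $d\ge1$ with $\|p\|_{18/B}\le1$, in any number of variables, is computed with $\Omega_{\max}\le B$ and depth $2\lceil\log_2d\rceil+1$.*

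*Proof.* Put $r=B/18$. We produce $kr^{k-1}x^\nu$ for each monomial of degree $k\ge1$. The inputs cover $k=1$. Round $h$ has two layers, treats $2^{h-1}<k\le2^h$, and copies all earlier results.

Split $x^\nu$ into monomials of degrees $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$, represented by neurons $z$ and $z'$. Compute $z(1+\eta z')$ with $\eta=2kr/(k_1k_2)$. In the second layer, half its difference with $z$ is $kr^{k-1}x^\nu$, at no charge. Since $k_1k_2\ge2k^2/9$, we have $\eta\le9r/k\le B2^{-h}$. Finally, $p$ is an affine combination of these neurons with coefficient norm at most $\|p\|_{1/r}\le1$. ∎

**Proposition 2 (Analytic Functions).** *For linear activation and $\Omega_{\max}$, every nonzero $f\in C(K)$ and every $1<\rho\le2$ satisfy*
$$\frac1\rho-\frac1{\|f\|_\rho}\ \le\ R(f)\ \le\ 1-\frac{1}{2(1+\|f\|_\rho)}\Big(\frac{\rho-1}{14}\Big)^{7n}.$$
*Hence $R(f)<1$ if and only if $f$ extends holomorphically to a neighborhood of $\{x\in\mathbb C^n:\max_i|x_i|\le1\}$. Every other continuous function has cost exactly $1$.*

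*Proof.* The norm $\|\cdot\|_\rho$ is submultiplicative. By Eq. (3), the norms of the neurons are bounded by the recursion of Lemma 1 started at $\rho$. Each step lowers the reciprocal by at most $\delta_h$, so
$$\|f\|_\rho\le\frac{\rho}{1-B\rho}\qquad(\Omega_{\max}\le B<1/\rho). \tag{5}$$
For $\rho>1$, a ball of this norm is compact in $C(K)$: the coefficients converge along a subsequence, and the tails are uniformly small. Thus Eq. (5) holds on all of $\mathcal F_B$, which proves the lower bound.

For the upper bound, Proposition 1 lets us assume $\|f\|_\rho<\infty$. Lemma 4 requires a large radius of convergence. We obtain one by computing high powers of the inputs alongside the amplifier and treating them as new variables.

Let $J$ be the least integer with $96^{2^{-J}}\le\rho$, so that $2^J\le14/(\rho-1)$. Put $M=96^{nJ}(1+\|f\|_\rho)$. By Lemma 2(a), an amplifier reaches $M$ with penalty at most $1-3/(4M)$ and with $t_h:=\delta_hM_{h-1}\le1$. Let $z_{i,0}$ be a follower started at $x_i$. For $1\le j\le J$, add chains started at zero with the update
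$$z_{i,j}\mapsto z_{i,j}+\delta_hz_{i,j-1}^2.$$
These do not increase $\Omega_{\max}$. In layer $h$, we have $z_{i,j}=(M_h-d_{h,j})x_i^{2^j}$ with $0\le d_{h,j}\le M_h$ and $d_{h,0}=0$. For $j\ge1$, comparison with the amplifier gives
$$d_{0,j}=1,\qquad d_{h,j}\le d_{h-1,j}+2t_hd_{h-1,j-1}.$$
Since $M_h=(1+t_h)M_{h-1}$ and $1+t/2\le(1+t)^{2/3}$ on $[0,1]$, induction yields $d_{h,j}\le4^{j-1}M_h^{2/3}$. In the last layer this is at most $M/4$, because $M\ge64^J$. That layer therefore holds $M$ and $My_{i,j}$, where
$$y_{i,j}=\theta_jx_i^{2^j},\qquad 3/4\le\theta_j\le1.$$

By binary expansion, $x^\nu$ is a product of at most $2^{-J}|\nu|+nJ$ factors $y_{i,j}/\theta_j$. Hence every Taylor polynomial of $f$ equals $F(y)$ for a polynomial $F$ with
$$\|F\|_{72}\le\sum_\nu|f_\nu|\,96^{2^{-J}|\nu|+nJ}\le M.$$
Lemma 4 computes $F/M$ with penalty at most $1/4$, so Lemma 3 outputs $F(y)$ for a further $1/(4M)$. The total is at most $1-1/(2M)$, whatever the degree of the Taylor polynomial. Passing to the limit and using $96^J\le2^{7J}$ concludes the proof. ∎

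**Remark 2.** Eq. (5) explains the suppression of coefficients that ReLinear was designed to achieve. A budget $B<1$ forces a radius of convergence of at least $1/B$, at any depth. By Lemma 4, it admits the entire unit ball at radius $18/B$.

### C. ReLU Activation

Here $\mathcal F_0$ is the closure of the conventional ReLU networks satisfying Eq. (1). It contains $1$ and the coordinates, and it is closed under $\sigma$. It is symmetric and convex, since networks can be run side by side. Its members are bounded by $1$ and are $1$-Lipschitz, so it is compact. Define the norm
$$\|f\|_{\rm con}=\inf\{C>0:f\in C\mathcal F_0\},$$
which satisfies $\|\sigma(f)\|_{\rm con}\le\|f\|_{\rm con}$.

**Proposition 3 (Conventional Functions).** *Let $\sigma$ be ReLU.*

*(a) For $\Omega_{\max}$ and $0\le B<1$,*
$$\frac1{1-B}\,\mathcal F_0\ \subset\ \mathcal F_B\ \subset\ \frac{3}{2(1-B)^4}\,\mathcal F_0 .$$

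*(b) For either penalty, $R(f)<1$ if $\|f\|_{\rm con}<\infty$, and $R(f)=1$ otherwise.*

*(c) For $n=1$, $R(f)<1$ if and only if $f$ is an indefinite integral of a function of bounded variation.*

*Proof.* (a) Append an amplifier and followers to the last hidden layer of a conventional network, or to its inputs if it has none. By Lemma 2(a), any factor $1<M<1/(1-B)$ is within budget. Taking closures gives the first inclusion.

For the second, let $z,z'$ take values in $[0,M]$ and have norms at most $N$. With $u=(z+z')/2$ and $v=(z-z')/2$,
$$zz'=u^2-v^2=2\int_0^M\sigma(u-b)\,db-2\int_0^{M/2}\big[\sigma(v-b)+\sigma(-v-b)\big]db.$$
Each ReLU here has norm at most $N+b$, so $\|zz'\|_{\rm con}\le4MN+\frac32M^2$. Let $N_h$ be the maximum of $1$ and the norms in layer $h$. Eq. (3) gives
$$N_h+\tfrac12M_h\le(1+4\delta_hM_{h-1})\big(N_{h-1}+\tfrac12M_{h-1}\big).$$
The first factor on the right is at most $(M_h/M_{h-1})^4$. Thus $N_L\le\frac32M_L^4$, and Lemma 1 applies.

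(b) If $R(f)<1$, then $\|f\|_{\rm con}<\infty$ by (a). Conversely, fix $C>0$. It suffices to approximate $Cg$, for every conventional network $g$ satisfying Eq. (1), with $\Omega_{\rm sum}$ bounded by a constant less than $1$ that depends only on $C$. Followers are no longer free, so we pass $g$ through the amplifier itself.

Start the chain of Lemma 2(a) at $s_0=1-(1-t)/(2M)$, where $t\in[-1,1]$, and call its final value $\phi(t)$. The chain is an Euler scheme for $s'=s^2$, with mesh tending to zero and total time tending to $1-1/M$. As $k\to\infty$, it converges uniformly on the complex disc $|s_0|\le1+1/(2M)$. Hence, in $C^2[-1,1]$,
$$\frac{\phi(t)}M\ \xrightarrow{k\to\infty}\ \Big(1+\frac{1-t}{2s_0}\Big)^{-1}\ \xrightarrow{M\to\infty}\ \psi(t):=\frac2{3-t}.$$
Since $\psi$ is a diffeomorphism onto $[1/2,1]$, there is a polynomial $p(y)=\sum_{j=1}^dp_jy^j$ such that $2Ct-p(\psi(t))$ and its first two derivatives are smaller than $1/5$ in absolute value. Fix $p$, then take $M$ large, and then $k$ large. We can arrange that

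- the same bounds hold for $e(t)=2Ct-p(\phi(t)/M)$;
- $\sum_j|p_j|(8d)^{j-1}\le M$;
- the chain has penalty at most $1-3/(4M)$.

Now substitute $t=g(x)$, which makes $s_0$ a neuron of zero deviation. Starting from $z_1=\phi$, use the two-layer product of Lemma 4 to compute $z_{j+1}=\eta\phi z_j/2$ with $\eta=1/(4dM)$. All these signals are positive, and the added penalty is at most $1/(4M)$. Moreover,
$$p(\phi/M)=\sum_j\frac{p_j(8d)^{j-1}}Mz_j$$
has coefficient norm at most $1$. Taylor's formula
$$e(t)=e(0)+e'(0)t+\int_0^1\big[e''(b)\sigma(t-b)+e''(-b)\sigma(-t-b)\big]db$$
shows that $\|e(g)\|_{\rm con}\le(1+1+3)/5=1$. Therefore $Cg=\frac12p(\phi(g)/M)+\frac12e(g)$ is approximated with $\Omega_{\rm sum}\le1-1/(2M)$.

(c) We follow the argument of [12]. Extend a piecewise linear $f$ by constants outside $[0,1]$, and let $V(f)$ be the total variation of its slope on $\mathbb R$. On a maximal interval where $f<0$, the first slope is nonpositive and the last is nonnegative. Replacing these slopes by zero cannot increase the variation, so $V(\sigma(f))\le V(f)$. Since $V(x)=2$ and $V(1)=0$, Eq. (1) gives $V\le2$ for conventional networks. This bound on the second distributional derivative survives uniform limits.

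Conversely, an indefinite integral of a function of bounded variation has the form $f(0)+\int_{[0,1)}\sigma(x-b)\,d\lambda(b)$ for a finite signed measure $\lambda$, so its norm is finite. ∎

**Remark 3.** Below the critical value, quadratic terms give a ReLU network no function that is not a rescaled member of the conventional class. Above it, they give every continuous function. For both activations and both penalties, $\mathcal F_B$ is compact when $B<1$ and equals $C(K)$ when $B>1$.

## IV. TRAINABILITY UNDER THE RELINEAR PENALTY

### A. Magnitude Explosion at Finite Depth

Fix $a\in\mathbb R$, and consider networks of any width with depth at most $L$ and $\Omega\le1+a/L$. Let $\mathcal M_L$ be the largest output magnitude among them. For linear activation and $\Omega_{\max}$, let $e_L$ be their worst-case error in uniformly approximating a $1$-Lipschitz function $K\to[-1,1]$.

**Proposition 4 (Critical Window).** *As $L\to\infty$ with $n$ and $a$ fixed,*
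$$a<4:\qquad \mathcal M_L\sim\frac L{4-a},\qquad e_L=\Theta\Big(\frac1{\log L}\Big);$$
$$a>4:\qquad \log_2\log_2\mathcal M_L\sim\log_2\frac1{e_L}\sim\Big(1-\frac4a\Big)L.$$

*Proof.* **Magnitude.** By Lemma 1 and the amplifier, $\mathcal M_L$ is the largest $M_L$ subject to $\sum\delta_h\le1+a/L$.

Let $a<4$. Eq. (2) gives $L/M_L\ge4(1-M_L^{-1/2})^2-a$, so $\liminf L/\mathcal M_L\ge4-a$. Conversely, for $b>4-a$, Lemma 2(a) reaches $L/b$ with penalty at most $1+(4-b+o(1))/L$, which is within budget.

Let $a>4$, and let $\epsilon>0$ be small. The first $k=\lfloor(4-\epsilon)L/a\rfloor$ layers have penalty at most $1+(4-\epsilon)/k$, so $M_k=O(L)$ by the previous case. Afterwards $\delta_h\le2$ gives $3M_h\le(3M_{h-1})^2$. Hence
$$\log_2\log_2\mathcal M_L\le L-k+O(\log\log L).$$
Conversely, $k=\lceil(4+\epsilon)L/a\rceil$ satisfies $\beta_k\le1+a/L$ for large $L$. Apply Lemma 2(b) with $j=L-k-1$, and let $\epsilon\to0$.

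**Lower bound on the error.** By Eq. (3), the coefficients of any of the polynomial networks have absolute sum at most $\mathcal M_L$. On the segment $[0,1/2]$ of the first axis, the network is therefore within $2^{-d}\mathcal M_L$ of a polynomial of degree less than $d$. Take the $1$-Lipschitz sawtooth with values $(-1)^i/(4d)$ at $x_1=i/(2d)$, $0\le i\le d$. No such polynomial matches all its signs, so
$$e_L\ge\frac1{4d}-2^{-d}\mathcal M_L.$$
The least $d$ with $2^d\ge8d\mathcal M_L$ gives $e_L\ge c/\log\mathcal M_L$, as required in both cases.

**Upper bound on the error.** By Jackson's theorem, each target is within $O(1/d)$ of a polynomial $p$ of degree at most $d$ in each variable. Its coefficients in the tensor Chebyshev basis of $K$ are bounded, and $\|T_i(2x-1)\|_1=T_i(3)\le6^i$. Hence $\|p\|_1\le\|p\|_{72}\le C_n^d$ for a constant $C_n$.

If $a>4$, the construction above ends with the neurons $S_jx^\nu$. One more layer outputs any polynomial of degree at most $2^j$ with $\|p\|_1\le2^{2^j}$. We may thus take $d$ proportional to $2^j$.

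If $a<4$, use $\lfloor L/2\rfloor$ layers of an amplifier and followers to reach $M=\sqrt L$. Lemmas 3 and 4 then output $p$ whenever $C_n^d\le M$, using $O(\log d)$ further layers. The penalty is at most $1-\frac34L^{-1/2}+O(1/L)$, which is within budget. We may thus take $d$ proportional to $\log L$. ∎

### B. Penalized Training

Let $(x_i,y_i)$ be independent samples, where $x$ has an atomless law on $K$, $|y|\le1$, and the noise level $v=\mathbb E\,\mathrm{Var}(y\mid x)$ is positive. Write $\mathcal E(f)=\mathbb E(f(x)-y)^2$, and let $\hat{\mathcal E}_m$ be the mean squared error on the first $m$ samples. Consider the objective
$$J_m=\hat{\mathcal E}_m+\alpha\Omega$$
over networks of all sizes. A sequence of networks $f_m$ is *minimizing* if $J_m(f_m)-\inf J_m\to0$. Define
$$\alpha_c=\inf_{0\le B<1}\ \min_{f\in\mathcal F_B}\frac{\mathcal E(f)}{1-B}.$$
Since $\mathcal E\ge v$ and the constant $\mathbb Ey$ lies in $\mathcal F_0$, we have $v\le\alpha_c\le\mathrm{Var}(y)$.

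**Proposition 5 (Transition in Training).** *Almost surely, the following holds for every minimizing sequence.*

*(a) If $\alpha>\alpha_c$, then $\limsup\Omega(f_m)<1$ and $\hat{\mathcal E}_m(f_m)-\mathcal E(f_m)\to0$.*

*(b) If $0<\alpha<\alpha_c$, then $\Omega(f_m)\to1$ and $\hat{\mathcal E}_m(f_m)\to0$. Moreover, some minimizing sequence has $\mathcal E(f_m)\to\infty$.*

*Proof.* Compactness and the law of large numbers give $\hat{\mathcal E}_m\to\mathcal E$ uniformly on every $\mathcal F_B$ with $B<1$, almost surely. The inputs are almost surely distinct, so continuous interpolants exist, and Proposition 1 gives $\inf J_m\le\alpha$.

In (a), some fixed network has $\mathcal E+\alpha\Omega<\alpha$. Hence $\limsup\alpha\Omega(f_m)<\alpha$, and uniform convergence applies.

In (b), suppose that $\Omega(f_m)\to B'<1$ along a subsequence. For every $B\in(B',1)$, that subsequence satisfies
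$$\liminf J_m(f_m)\ge\alpha_c(1-B)+\alpha B'.$$
The right side exceeds $\alpha$ when $B$ is close to $B'$, a contradiction. Thus $\liminf\Omega(f_m)\ge1$. Together with $J_m(f_m)\le\alpha+o(1)$, this proves both limits and shows that $\inf J_m\to\alpha$.

Finally, because the input law is atomless, there is a continuous interpolant with $\mathcal E>m$. Approximate it closely enough by a network with $\Omega\le1+1/m$. These networks form a minimizing sequence. ∎

Below the critical value, generalization can be quantified without reference to the network size.

**Proposition 6 (Size-Independent Complexity).** *Let $\sigma$ be the identity and $B<1$. For any $x_1,\dots,x_m\in K$ and independent uniform signs $\varepsilon_i$,*
$$\mathbb E\sup_{f\in\mathcal F_B}\Big|\frac1m\sum_i\varepsilon_if(x_i)\Big|\le\frac{C}{(1-B)^{3/2}}\sqrt{\frac{\log(2n)}m},$$
*where $C$ is an absolute constant.*

*Proof.* Let $Z=\sup_\nu(|\nu|+1)^{-1/2}\big|\frac1m\sum_i\varepsilon_ix_i^\nu\big|$. There are at most $n^k$ monomials of degree $k$. For $t\ge2$, Hoeffding's inequality gives
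$$\Pr\Big(Z>t\sqrt{\log(2n)/m}\Big)\le\sum_{k\ge0}2n^k(2n)^{-t^2(k+1)/2}\le4\cdot2^{-t^2/2}.$$
Take $\rho=2/(1+B)$. Then $\|f\|_\rho\le2/(1-B)$ by Eq. (5), and $\sqrt{k+1}\,\rho^{-k}\le(\rho-1)^{-1/2}\le\sqrt{2/(1-B)}$. The supremum is therefore at most $(2/(1-B))^{3/2}Z$. ∎

**Remark 4.** Penalty weights are usually decreased as the sample grows. By Proposition 5, the $l_1$ objective stops controlling the error once its weight falls below the noise level. Proposition 6 suggests a barrier such as $(1-\Omega)^{-3/2}$, restricted to $\Omega<1$, in its place.

## V. EXAMPLES

**A short amplifier.** Saturation does not require great depth. Ten steps of $s\mapsto s+s^2/4$ take $1$ to more than $10^{12}$. By the proof of Proposition 1, eleven extra layers reduce any penalty $P$ to at most $2.5+10^{-6}(n+P)$ without changing the function.

**Univariate functions.** The table lists costs on $[0,1]$ under $\Omega_{\max}$.

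| Function | Linear activation | ReLU |
|---|---|---|
| $Cx$, $C\ge1$ | $1-1/C$ | $1-1/C$ |
| $x/(1-bx)$, $0\le b<1$ | $b$ | $b$ |
| Runge function $1/(1+16x^2)$ | $1$ | $<1$ |
| Continuous spline that is not a polynomial | $1$ | $<1$ |
| $\sqrt x$ | $1$ | $1$ |

In the first two rows, Lemma 1 gives the lower bounds. A follower and the chain $s\mapsto s+(b/k)s^2$ started at $x$ attain them in the limit. The other rows follow from Propositions 2 and 3. In particular, without ReLU, the Runge function used in [1] costs as much as a nowhere differentiable function.

## VI. DISCUSSION AND CONCLUSION

Our results concern representation and nearly global minimizers. They do not show that gradient descent finds an amplifier, and they do not cover normalization layers or the small-learning-rate version of ReLinear. The characterization in Proposition 2 and the upper bounds on $e_L$ are proved only for $\Omega_{\max}$. The critical value, the ReLU characterization, the magnitude asymptotics, and the transition in training hold for the entrywise penalty as well.

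In this article, we have shown that the ReLinear penalty restricts a deep quadratic network only up to the value $1$, identified the functions that lie below this value, and located the transition at $1+4/L$ in depth $L$. Open directions include the boundary case $a=4$, the best exponent in Proposition 3(a), and an experimental study of barrier penalties.
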